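\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{thmA}{Theorem 1$'$}
\newtheorem*{thmB}{Theorem 2$'$}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}
\title{Sampling and Stable Miscoordination: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Arigapudi, Heller, and Schreiber study two-action coordination games in which agents best respond to random samples. They show that a common sample size larger than one rules out stable miscoordination. They also show that if all samples are small relative to the payoffs, and not all have size one, then greatly enlarging the samples of a suitable share of the agents creates stable miscoordination. We give short, self-contained proofs of this dichotomy, for one population and for two, and of their other two main theorems. A comparison of two conditional means replaces their analysis of inflection points, and maximizing a potential over a rectangle replaces their phase-plane analysis.

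\medskip
\noindent\textbf{Keywords}: sampling best-response dynamics, coordination games, potential function, Moore--Shannon inequality.

\noindent\textbf{JEL Classification}: C72, C73.
\end{abstract}

\section{Introduction}

Most models of learning predict that a population playing a coordination game will settle on a convention. \citet[henceforth AHS]{AHS} found a natural exception: when some agents see a handful of opponents and others see many, both actions can survive in an asymptotically stable state. This paper gives a simpler proof of their result.

\paragraph{Highlights of the Model}
Agents play a two-player game with two actions, $a$ and $b$, and two strict equilibria. An entrant draws a sample of opponents and adopts a best response to it, choosing $a$ if she is indifferent. Sample sizes follow a distribution with finite support. These are the \emph{sampling dynamics} of \citet{Sandholm} and \citet{OST}; see also \citet{OR}.

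\paragraph{Main Results}
The main result of AHS has two halves. If each population has a single sample size, larger than one, then there is at most one interior stationary state, and it is unstable (Theorems \ref{thm1} and 1$'$). Suppose instead that all samples are so small that one sighting of $a$ makes $a$ the unique best response, and that each population has some samples of size at least two. Then greatly enlarging the samples of a suitable share of the agents creates an asymptotically stable interior state (Theorems \ref{thm2} and 2$'$). AHS add two results, on stable states in which most matches miscoordinate (Theorem \ref{thm3}) and on global convergence to miscoordination (Theorem \ref{thm4}). We prove all of these theorems under their original hypotheses, and we keep their numbering.

Two observations do most of the work. The first concerns a homogeneous population. The slope of its response function, measured in log-odds, is the mean number of $a$'s seen by entrants who choose $a$, minus the mean number seen by those who choose $b$. This difference exceeds one, so every interior stationary state is unstable.

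The second observation is that the two-population dynamics have a potential whose partial derivatives have the same signs as the two velocities. If the dynamics point into a rectangle, then the potential is maximized in its interior, and the maximizer is asymptotically stable. Theorems 2$'$ and \ref{thm3} thereby reduce to four inequalities each, which follow from the law of large numbers.

\paragraph{Extensions and Insights}
The theorems are due to AHS, and both tools have precedents in other settings (Section \ref{sec:related}). The contribution is the shorter route that these tools provide. We use no lemma of AHS. From the theory of differential equations, the proofs need only the two textbook stability criteria stated in Appendix \ref{app:stability}. They also show how far the results depend on the tie-breaking rule (Section \ref{sec:ties}).

\paragraph{Structure}
Section \ref{sec:sym} treats one population and Section \ref{sec:gen} treats two. Section \ref{sec:disc} compares the proofs with the original ones and discusses ties. Section \ref{sec:related} reviews earlier work, and Section \ref{sec:conc} concludes. Proofs not given in the text are in Appendix \ref{app}.

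\section{Symmetric Coordination Games}\label{sec:sym}

\subsection{Baseline Model}

Two matched agents each get $u>0$ if both play $a$, $1$ if both play $b$, and $0$ otherwise. The \emph{state} $p\in[0,1]$ is the share of agents playing $a$. It is \emph{interior} if $0<p<1$. A share $\theta(k)$ of the entrants have sample size $k\geq1$, where $\theta$ has finite support. We write $\theta\equiv k$ if $\theta(k)=1$.

Let $X$ be binomial with parameters $k$ and $p$. For $1\le m\le k$, put $F^k_m(p)=\Pr(X\geq m)$. This polynomial is a strictly increasing bijection of $[0,1]$. An entrant who sees $X$ opponents playing $a$ chooses $a$ iff $uX\geq k-X$. The sampling dynamics are therefore
\begin{equation}\label{eq:w}
\dot p=w(p)-p,\qquad w(p)=\sum_k\theta(k)\,F^k_{\lceil k/(u+1)\rceil}(p).
\end{equation}
The response function $w$ is again a polynomial and a strictly increasing bijection of $[0,1]$. Appendix \ref{app:stability} recalls the definitions of stability.

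\begin{defn}\label{def:enlarge}
\emph{Enlarging the samples of a share $\alpha$ to size $n$} means replacing $\theta$ by $(1-\alpha)\theta+\alpha\delta_n$, where $\delta_n$ is the point mass at $n$. The resulting response function is denoted by $\tilde w$.
\end{defn}

This is the operation used by AHS, for whom a substantial increase means that $n$ is sufficiently large. By the weak law of large numbers, as $n\to\infty$,
\begin{equation}\label{eq:lln}
\tilde w(s)\longrightarrow
\begin{cases}
(1-\alpha)w(s) & \text{if } s<\frac1{1+u},\\[2pt]
(1-\alpha)w(s)+\alpha & \text{if } s>\frac1{1+u}.
\end{cases}
\end{equation}
We use \eqref{eq:lln} at finitely many points only. The enlarged samples could thus follow any finitely supported distribution on $\{n,n+1,\dots\}$.

\subsection{Homogeneity and Unstable Miscoordination}

The following special case of the inequality of \citet{MS} is proved in Appendix \ref{app:binom}.

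\begin{prop}\label{prop:binom}
Let $k>1$, $1\le m\le k$, and $F=F^k_m$. For every $p\in(0,1)$,
\[
p(1-p)F'(p)>F(p)\bigl(1-F(p)\bigr).
\]
\end{prop}

\begin{thm}\label{thm1}
If $\theta\equiv k>1$, then every interior stationary state is unstable, and there is at most one such state.
\end{thm}

\begin{proof}
By Proposition \ref{prop:binom}, $w'(p)>1$ whenever $w(p)=p\in(0,1)$. Each such state is therefore unstable. Moreover, the polynomial $w(p)-p$ cannot have a positive derivative at two consecutive zeros, so it has at most one zero in $(0,1)$.
\end{proof}

\subsection{Heterogeneity and Stable Miscoordination}

\begin{thm}\label{thm2}
Let $1<\max\supp(\theta)<\max(u,1/u)+1$. There is a nonempty open interval $I\subset(0,1)$ with the following property. For every $\alpha\in I$ and all sufficiently large $n$, enlarging the samples of a share $\alpha$ to size $n$ yields an asymptotically stable interior state.
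\end{thm}

\begin{proof}
Suppose that $\max\supp(\theta)<u+1$. An entrant then chooses $a$ iff her sample contains an $a$. Hence
\[
\frac{w(s)}{s}=\sum_k\theta(k)\,\frac{1-(1-s)^k}{s}=\sum_k\theta(k)\sum_{l=0}^{k-1}(1-s)^l .
\]
Since some $k$ in the support exceeds one, this ratio is strictly decreasing on $(0,1]$, and it equals $1$ at $s=1$. Fix any $0<x<y<\frac1{1+u}$. Then $x/w(x)<y/w(y)<1$. Let $I$ be the interval of those $\alpha$ for which $x/w(x)<1-\alpha<y/w(y)$. For $\alpha\in I$ and large $n$, \eqref{eq:lln} gives
\begin{equation}\label{eq:inward}
\tilde w(x)>x\qquad\text{and}\qquad\tilde w(y)<y .
\end{equation}
The polynomial $\tilde w(s)-s$ thus changes sign from positive to negative at one of its finitely many zeros in $(x,y)$. That zero is asymptotically stable.

If instead $\max\supp(\theta)<1/u+1$, exchange the names of the actions, which replaces $u$ by $1/u$. The argument is unaffected by the reversed tie-breaking rule: the original samples produce no ties, and \eqref{eq:lln} holds under either rule.
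\end{proof}

\section{General Coordination Games}\label{sec:gen}

\subsection{Model}

There are now two populations. We write $i\in\{1,2\}$ for one of them and $j$ for the other. Player $i$ gets $u_i>0$ if both players choose $a$, $1$ if both choose $b$, and $0$ otherwise. As in AHS, we normalize $u_1\geq1$. Entrants in population $i$ sample population $j$, with sample sizes distributed according to $\theta_i$. Let $w_i$ be the function in \eqref{eq:w} with parameters $(u_i,\theta_i)$. A state is a pair $\bp=(p_1,p_2)\in[0,1]^2$, and the dynamics are
\begin{equation}\label{eq:dyn}
\dot p_i=w_i(p_j)-p_i,\qquad i=1,2 .
\end{equation}
The square is forward invariant because $-p_i\le\dot p_i\le1-p_i$. A state is \emph{interior} if it lies in $(0,1)^2$. Definition \ref{def:enlarge} and the limit \eqref{eq:lln} apply to each population separately.

\subsection{Preliminary Analysis}

The stationary states are the points $(s,w_2(s))$, where $s\in[0,1]$ is a zero of the polynomial
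\[
G(s)=w_1(w_2(s))-s .
\]
All of them are interior, apart from the \emph{pure states} $(0,0)$ and $(1,1)$. They are finite in number unless $G\equiv0$.

Define the continuously differentiable \emph{potential}
\[
\Pi(\bp)=p_1p_2-\int_0^{p_1}w_1^{-1}(s)\,ds-\int_0^{p_2}w_2^{-1}(s)\,ds .
\]
Since $w_i$ is strictly increasing,
\begin{equation}\label{eq:sign}
\frac{\partial\Pi}{\partial p_i}=p_j-w_i^{-1}(p_i)\quad\text{has the same sign as}\quad\dot p_i=w_i(p_j)-p_i .
\end{equation}
Thus the critical points of $\Pi$ are the stationary states, and $\dot\Pi=\sum_i(\partial\Pi/\partial p_i)\,\dot p_i$ is positive at every other state. This yields the next result, proved in Appendix \ref{app:potential}.

\begin{prop}\label{prop:potential}\leavevmode
\begin{enumerate}
\item Let $0\le x_i<y_i\le1$ satisfy $w_i(x_j)>x_i$ and $w_i(y_j)<y_i$ for $i=1,2$. Then $(x_1,y_1)\times(x_2,y_2)$ contains an asymptotically stable state.
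\item If $G\not\equiv0$, then every trajectory converges to a stationary state.
\end{enumerate}
\end{prop}

\subsection{Generalizing Theorems \ref{thm1} and \ref{thm2}}

\begin{thmA}
If $\theta_1\equiv k_1>1$ and $\theta_2\equiv k_2>1$, then every interior stationary state is unstable, and there is at most one such state.
\end{thmA}

The proof (Appendix \ref{app:1}) multiplies two copies of the inequality in Proposition \ref{prop:binom}.

\begin{thmB}
Let $1<\max\supp(\theta_i)<u_i+1$ for $i=1,2$. There are nonempty open intervals $I_1,I_2\subset(0,1)$ with the following property. For every $(\alpha_1,\alpha_2)\in I_1\times I_2$ and all sufficiently large $n$, enlarging the samples of a share $\alpha_i$ of each population $i$ to size $n$ yields an asymptotically stable interior state.
\end{thmB}

The proof (Appendix \ref{app:2}) applies Proposition \ref{prop:potential} to the square $[x,y]^2$, with $x$ and $y$ as in \eqref{eq:inward}.

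\subsection{Stable States with a High Level of Miscoordination}

The \emph{miscoordination probability} of a state is $p_1(1-p_2)+p_2(1-p_1)$. AHS state the next theorem for sufficiently large $u_1$ and $1/u_2$. We make the bound explicit.

\begin{thm}\label{thm3}
Fix any $\theta_1,\theta_2$, and let $K$ be the largest sample size in their supports. Suppose that $u_1$ and $1/u_2$ both exceed $2^{K+1}-1$. For all sufficiently large $n$, enlarging the samples of half of each population to size $n$ yields an asymptotically stable interior state whose miscoordination probability exceeds $\frac12$.
\end{thm}

The proof (Appendix \ref{app:3}) applies Proposition \ref{prop:potential} to a rectangle in the lower right quarter of the state space.

\subsection{Global Convergence to Miscoordination}

Define the truncated expectations $\E_{\le r}(\theta)=\sum_{k\le r}k\,\theta(k)$ and $\E_{<r}(\theta)=\sum_{k<r}k\,\theta(k)$.

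\begin{thm}\label{thm4}\leavevmode
\begin{enumerate}
\item Suppose that
\[
\theta_1(1)\,\E_{<1/u_2+1}(\theta_2)>1\quad\text{and}\quad\theta_2(1)\,\E_{<u_1+1}(\theta_1)>1 .
\]
Then every trajectory that does not start at a pure state converges to an interior stationary state.
\item Suppose that
\[
\theta_1(1)\,\E_{\le1/u_2+1}(\theta_2)<1\quad\text{or}\quad\theta_2(1)\,\E_{\le u_1+1}(\theta_1)<1 .
\]
Then some pure state is asymptotically stable.
\end{enumerate}
\end{thm}

Near a pure state, a weighted sum of the two shares of deviating agents either grows or decays exponentially. Appendix \ref{app:4} derives both parts from this.

\section{Discussion}\label{sec:disc}

\subsection{Comparison with the Original Proofs}

The proofs of Theorems 1$'$, 2$'$, \ref{thm3}, and \ref{thm4} in AHS all rest on their Proposition 1. Its proof takes three lemmas, which sort states into nine classes according to their position relative to the two nullclines and then follow trajectories from class to class. Here the sign identity \eqref{eq:sign} replaces that analysis. It needs no cases, and it covers stationary states at which the nullclines are tangent.

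For Theorem 1$'$, AHS also compute the second derivative of a composition of two binomial tails and show that it vanishes at most once. They then infer instability from the stability of a neighboring pure state. Here one first-order inequality gives both uniqueness and instability. For Theorem 2$'$, two test points replace their Taylor expansion and its error terms.

Some ingredients are theirs. The monotonicity of $w(s)/s$ appears in their sketch of Theorem \ref{thm2}. Their proof of Theorem \ref{thm3} evaluates the response functions at $\frac12$, and their proof of Theorem \ref{thm4} computes the slopes \eqref{eq:slopes}.

\subsection{Tie-Breaking}\label{sec:ties}

The model of AHS, like ours, breaks ties in favor of $a$. They remark that the choice of rule is immaterial. This is true apart from some cases with $u=1$ or $u_i=1$. Let an indifferent entrant choose $a$ with a probability $t$ that may depend on her population and sample size. The response functions remain polynomials and increasing bijections, so Proposition \ref{prop:potential} still holds. The proofs of Theorems \ref{thm2}, 2$'$, and \ref{thm3} are unchanged.

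Consider Theorems \ref{thm1} and 1$'$ when a tie occurs at $X=m$, so that $1\le m\le k-1$. Let $A$, $B$, and $C$ be the probabilities of $X>m$, $X=m$, and $X<m$. Identity \eqref{eq:cov} holds for the response function, with $\mu_+$ and $\mu_-$ the means of $X$ given that $a$ and $b$, respectively, are chosen. We have
\[
\mu_+-\mu_-\ \ge\ \frac{A}{A+tB}+\frac{C}{C+(1-t)B},
\]
and the right side exceeds one iff $AC>t(1-t)B^2$. Also,
\[
AC\ge\Pr(X=m+1)\Pr(X=m-1)=\frac{m}{m+1}\cdot\frac{k-m}{k-m+1}\,B^2\ge\frac{B^2}{4}.
\]
So the inequality of Proposition \ref{prop:binom} survives unless $(k,u,t)=(2,1,\frac12)$, in which case $w(p)\equiv p$ and it becomes an equality. Theorem \ref{thm1} fails only in this case, and Theorem 1$'$ fails only when both populations are in this case.

For Theorem \ref{thm4}, each slope in \eqref{eq:slopes} lies between the strict and the weak truncated expectation under any rule. The proof therefore gives part 1 under any rule, and part 2 under any rule when $u_1\neq1$ and $u_2\neq1$. Some such restriction is needed. Take $u_1=1$, $u_2=20$, $\theta_1(1)=\theta_1(2)=0.5$, $\theta_2(1)=0.8$, and $\theta_2(10)=0.2$, and break ties in favor of $b$. The hypothesis of part 2 holds, but $w_1'(0)w_2'(0)=1.4$ and $w_1'(1)w_2'(1)=1.2$. By Lemma \ref{lem:pure}, neither pure state is asymptotically stable.

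\section{Related Literature}\label{sec:related}

Our argument draws on work about binomial tails and about potential functions.

\paragraph{Binomial Tails}
\citet{Green} showed that $F^k_m$, with $k>1$, has at most one interior fixed point, and AHS cite this result for Theorem \ref{thm1}. In a companion note, \citet{AHSnote} again obtain uniqueness for a composition of two tails by counting inflection points. Our proof bypasses inflection points and says nothing about their number. Proposition \ref{prop:binom} is a known inequality from reliability theory. It goes back to \citet{MS} and was extended to general coherent systems by \citet{BES}. The covariance identity behind our proof is also standard in that field; see \citet{EP}. For a threshold rule, the inequality follows at once from this identity.

\paragraph{Potentials and Sampling Dynamics}
The function $\Pi$ has the form of the energy that \citet{Hopfield} used for neural networks with graded responses. It also has the form of the perturbed potentials of \citet{HS} and \citet{HH}, with $\int_0^{p_i}w_i^{-1}$ in the role of a control cost. What we use is that two-action sampling dynamics fit this form for all payoffs and all sample-size distributions. Convergence of trajectories could alternatively be drawn from the theory of planar cooperative systems \citep{Hirsch}. \citet{OST} give conditions under which small samples select a pure equilibrium, and \citet{Osawa} studies sampling combined with logit choice.

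\section{Conclusion}\label{sec:conc}

In two-action coordination games, a common sample size larger than one makes the response function steeper than the identity in log-odds, which excludes stable miscoordination. A suitable mix of small and large samples makes the dynamics point into an interior rectangle, and the state that maximizes the potential there is stable. We have not treated the extensions in the online appendix of AHS, which allow more actions, more players, or logit choice.

\appendix
\section{Appendix: Formal Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:binom} (Binomial Distributions)}\label{app:binom}

Let $\mu_+=\E[X\mid X\ge m]$ and $\mu_-=\E[X\mid X<m]$, and write $F$ for $F(p)$. Then $kp=F\mu_++(1-F)\mu_-$. The logarithmic derivative of $p^l(1-p)^{k-l}$ is $(l-kp)/(p(1-p))$. Differentiating $F$ term by term therefore gives
\begin{equation}\label{eq:cov}
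p(1-p)F'=\sum_{l\ge m}(l-kp)\Pr(X=l)=F\,(\mu_+-kp)=F(1-F)(\mu_+-\mu_-).
\end{equation}
Now $\mu_+\ge m$, with equality only if $m=k$, and $\mu_-\le m-1$, with equality only if $m=1$. Since $k>1$, we get $\mu_+-\mu_->1$.\qed

\subsection{Standard Definitions and Criteria of Stability}\label{app:stability}

A state is \emph{stationary} if the dynamics vanish there. A stationary state is \emph{Lyapunov stable} if each of its neighborhoods contains the forward trajectories of all sufficiently close states. Otherwise it is \emph{unstable}. It is \emph{asymptotically stable} if it is Lyapunov stable and attracts all sufficiently close states. Neighborhoods are relative to the state space.

We use two criteria for an interior stationary state $\bp^*$ of a $C^1$ system \citep[Section 2.9]{Perko}.
\begin{description}
\item[Linearization.] If the Jacobian at $\bp^*$ has a positive eigenvalue, then $\bp^*$ is unstable.
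\item[Lyapunov's theorem.] If a $C^1$ function $V$ has a strict local maximum at $\bp^*$, and $\dot V>0$ in a punctured neighborhood of $\bp^*$, then $\bp^*$ is asymptotically stable.
\end{description}

\subsection{Proof of Proposition \ref{prop:potential} (Asymptotically Stable States)}\label{app:potential}

\emph{Part 1.} We have $G(x_1)>w_1(x_2)-x_1>0$, so there are finitely many stationary states. Let $R=[x_1,y_1]\times[x_2,y_2]$. On the side $p_i=x_i$ of $R$ we have $\dot p_i\ge w_i(x_j)-x_i>0$. On the side $p_i=y_i$ we have $\dot p_i\le w_i(y_j)-y_i<0$. By \eqref{eq:sign}, every maximizer of $\Pi$ over $R$ lies in the interior of $R$, and is therefore stationary. Take one such maximizer. No other state near it is stationary, so it is a strict local maximum and $\dot\Pi>0$ in a punctured neighborhood. Lyapunov's theorem shows that it is asymptotically stable.

\emph{Part 2.} Along a trajectory, $\dot\Pi$ is nonnegative and has a finite integral, because $\Pi$ is bounded. It is uniformly continuous in time, because it is a continuous function on the compact square and the trajectory has bounded speed. Hence $\dot\Pi\to0$, and the trajectory approaches the set of stationary states. This set is finite and the trajectory is continuous, so the trajectory converges to one of its points.\qed

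\subsection{Proof of Theorem 1$'$ (Homogeneous Populations)}\label{app:1}

Let $\bp$ be an interior stationary state. Since $w_i(p_j)=p_i$, Proposition \ref{prop:binom} gives
\[
w_1'(p_2)\,w_2'(p_1)>\frac{p_1(1-p_1)}{p_2(1-p_2)}\cdot\frac{p_2(1-p_2)}{p_1(1-p_1)}=1 .
\]
The Jacobian of \eqref{eq:dyn} at $\bp$ has eigenvalues $-1\pm\sqrt{w_1'(p_2)w_2'(p_1)}$. One of them is positive, so $\bp$ is unstable. The same inequality says that $G'>0$ at every zero of $G$ in $(0,1)$. A polynomial cannot have a positive derivative at two consecutive zeros, so there is at most one such zero.\qed

\begin{rem}
The other eigenvalue is negative, so $\bp$ is a saddle. By the stable manifold theorem, the states attracted to a planar saddle form a null set. Part 2 of Proposition \ref{prop:potential} then shows that almost every trajectory converges to a pure state.
\end{rem}

\subsection{Proof of Theorem 2$'$ (Stable Miscoordination)}\label{app:2}

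Fix $0<x<y<\min_i\frac1{1+u_i}$. As computed in the proof of Theorem \ref{thm2}, $w_i(s)/s$ decreases strictly to $1$ on $(0,1]$. The inequalities
\[
\frac{x}{w_i(x)}<1-\alpha_i<\frac{y}{w_i(y)}
\]
therefore define a nonempty open interval $I_i\subset(0,1)$. For $\alpha_i\in I_i$ and large $n$, \eqref{eq:lln} gives $\tilde w_i(x)>x$ and $\tilde w_i(y)<y$ for $i=1,2$. By part 1 of Proposition \ref{prop:potential}, the new dynamics have an asymptotically stable state in $(x,y)^2$.\qed

\subsection{Proof of Theorem \ref{thm3} (Miscoordination above 50\%)}\label{app:3}

The hypothesis allows us to choose $\varepsilon<2^{-K-1}$ with $\frac1{1+u_1}<\varepsilon$ and $\frac1{1+u_2}>1-\varepsilon$. An entrant always follows a unanimous sample, so $2^{-K}\le w_i(\frac12)\le1-2^{-K}$. By \eqref{eq:lln} with $\alpha=\frac12$,
\begin{align*}
\tilde w_1(\varepsilon)&\to\tfrac12+\tfrac12w_1(\varepsilon)>\tfrac12, &
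\tilde w_1(\tfrac12)&\to\tfrac12+\tfrac12w_1(\tfrac12)<1-\varepsilon,\\
\tilde w_2(\tfrac12)&\to\tfrac12w_2(\tfrac12)>\varepsilon, &
\tilde w_2(1-\varepsilon)&\to\tfrac12w_2(1-\varepsilon)<\tfrac12 .
\end{align*}
For large $n$, part 1 of Proposition \ref{prop:potential} gives an asymptotically stable state $\bp$ in $(\frac12,1-\varepsilon)\times(\varepsilon,\frac12)$. Its miscoordination probability is $\frac12+2(p_1-\frac12)(\frac12-p_2)>\frac12$.\qed

\subsection{Proof of Theorem \ref{thm4} (Global Convergence to Miscoordination)}\label{app:4}

\begin{lem}\label{lem:pure}
Let $z\in\{0,1\}$ and $\lambda_z=w_1'(z)w_2'(z)$. If $\lambda_z<1$, then $(z,z)$ is asymptotically stable. If $\lambda_z>1$, then no trajectory that starts elsewhere converges to $(z,z)$.
\end{lem}

\begin{proof}
Replacing $p_i$ by $1-p_i$ and $w_i(s)$ by $1-w_i(1-s)$ reduces the case $z=1$ to the case $z=0$. If $\lambda_0<1$, choose $c_1,c_2>0$ with $w_i'(0)<c_i^2$ and $c_1c_2<1$. Put $L=c_2p_1+c_1p_2$. Whenever $L$ is small enough, $w_i(p_j)\le c_i^2p_j$ for both $i$, and so
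\[
\dot L=c_2w_1(p_2)+c_1w_2(p_1)-L\le(c_1c_2-1)L .
\]
Thus $L$ decreases exponentially once it is small, which proves asymptotic stability.

If $\lambda_0>1$, choose instead $w_i'(0)>c_i^2$ and $c_1c_2>1$. The displayed inequality is reversed, so $L$ increases whenever it is small and positive. A positive $L$ stays positive because $\dot L\ge-L$. Hence it cannot tend to zero.
\end{proof}

The derivative of $F^k_m$ at $0$ is $k$ if $m=1$, and is zero otherwise. Its derivative at $1$ is $k$ if $m=k$, and is zero otherwise. For $m=\lceil k/(u_i+1)\rceil$, we have $m=1$ iff $k\le u_i+1$, and $m=k$ iff $k<1/u_i+1$. Therefore
\begin{equation}\label{eq:slopes}
w_i'(0)=\E_{\le u_i+1}(\theta_i),\qquad w_i'(1)=\E_{<1/u_i+1}(\theta_i).
\end{equation}
Both slopes are at least $\theta_i(1)$. Moreover, $w_i'(0)=\theta_i(1)$ if $u_i<1$, and $w_i'(1)=\theta_i(1)$ if $u_i\ge1$. In particular, $w_1'(1)=\theta_1(1)$.

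\emph{Part 1.} The hypotheses give $\lambda_1>1$ and $\lambda_0>1$. Since $G'(0)=\lambda_0-1\neq0$, part 2 of Proposition \ref{prop:potential} shows that every trajectory converges to a stationary state. By Lemma \ref{lem:pure}, the limit is not pure unless the initial state is pure. It is therefore interior.

\emph{Part 2.} The first inequality gives $\lambda_1<1$. The second says that $w_1'(0)\,\theta_2(1)<1$. If $u_2<1$, this product equals $\lambda_0$. If $u_2\ge1$, it is at least $\theta_1(1)\theta_2(1)=\lambda_1$. In every case $\lambda_0<1$ or $\lambda_1<1$, and Lemma \ref{lem:pure} gives an asymptotically stable pure state.\qed

\begin{thebibliography}{99}

\bibitem[Arigapudi et al.(2025a)]{AHS}
Arigapudi, S., Y. Heller, and A. Schreiber (2025a). Heterogeneous noise and stable miscoordination. \emph{American Economic Journal: Microeconomics}. Final preprint: arXiv:2305.10301.

\bibitem[Arigapudi et al.(2025b)]{AHSnote}
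Arigapudi, S., Y. Heller, and A. Schreiber (2025b). Uniqueness of inflection points in binomial exceedance function compositions. arXiv:2507.22211.

\bibitem[Birnbaum et al.(1961)]{BES}
Birnbaum, Z. W., J. D. Esary, and S. C. Saunders (1961). Multi-component systems and structures and their reliability. \emph{Technometrics} 3, 55--77.

\bibitem[Esary and Proschan(1963)]{EP}
Esary, J. D. and F. Proschan (1963). Coherent structures of non-identical components. \emph{Technometrics} 5, 191--209.

\bibitem[Green(1983)]{Green}
Green, D. N. (1983). Fixed point properties of the binomial function. \emph{Journal of the Franklin Institute} 316, 51--62.

\bibitem[Hirsch(1982)]{Hirsch}
Hirsch, M. W. (1982). Systems of differential equations which are competitive or cooperative. I: Limit sets. \emph{SIAM Journal on Mathematical Analysis} 13, 167--179.

\bibitem[Hofbauer and Hopkins(2005)]{HH}
Hofbauer, J. and E. Hopkins (2005). Learning in perturbed asymmetric games. \emph{Games and Economic Behavior} 52, 133--152.

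\bibitem[Hofbauer and Sandholm(2002)]{HS}
Hofbauer, J. and W. H. Sandholm (2002). On the global convergence of stochastic fictitious play. \emph{Econometrica} 70, 2265--2294.

\bibitem[Hopfield(1984)]{Hopfield}
Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. \emph{Proceedings of the National Academy of Sciences} 81, 3088--3092.

\bibitem[Moore and Shannon(1956)]{MS}
Moore, E. F. and C. E. Shannon (1956). Reliable circuits using less reliable relays. \emph{Journal of the Franklin Institute} 262, 191--208 and 281--297.

\bibitem[Osawa(2026)]{Osawa}
Osawa, M. (2026). Sampling logit equilibrium and endogenous payoff distortion. arXiv:2603.09539.

\bibitem[Osborne and Rubinstein(2003)]{OR}
Osborne, M. J. and A. Rubinstein (2003). Sampling equilibrium, with an application to strategic voting. \emph{Games and Economic Behavior} 45, 434--441.

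\bibitem[Oyama et al.(2015)]{OST}
Oyama, D., W. H. Sandholm, and O. Tercieux (2015). Sampling best response dynamics and deterministic equilibrium selection. \emph{Theoretical Economics} 10, 243--281.

\bibitem[Perko(2001)]{Perko}
Perko, L. (2001). \emph{Differential Equations and Dynamical Systems} (3rd ed.). Springer.

\bibitem[Sandholm(2001)]{Sandholm}
Sandholm, W. H. (2001). Almost global convergence to $p$-dominant equilibrium. \emph{International Journal of Game Theory} 30, 107--116.

\end{thebibliography}
\end{document}
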